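# Priced Search over Intervals for Constant-Factor Optimal Active Testing of Likelihood-Ratio-Ordered Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider active Sequential Hypothesis Testing (SHT) with finitely many hypotheses and actions, known distributions, and action-dependent costs. We assume that the hypotheses have a common order in which every action has a monotone likelihood ratio. For every such instance, we determine up to universal constants: (i) the optimal Bayes risk under the uniform prior, (ii) the optimal uniform-prior cost when every error probability is at most $\alpha\le1/8$, and (iii) the optimal worst-case expected cost under the same constraint. The constants do not depend on the numbers of hypotheses and actions, the distributions, the costs, or the error level.

Each optimum is, up to these constants, a search cost plus a confirmation cost. The search cost is obtained by greedily pricing dyadic clusters of hypotheses. A deterministic algorithm, termed $\Psi$, attains the first two bounds with polynomial preprocessing and linear time per sample, and a randomized variant attains the third. The converse applies to all adaptive policies and rests on the Carleson embedding inequality.

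## I. Introduction

Hypothesis testing often amounts to locating a quantity on a scale, such as the ability of an examinee, the tolerance of a patient to a drug, or the strength of a signal. The available measurements may differ greatly. One may be cheap and coarse, another precise over a narrow range, and a third expensive but able to resolve many levels at once. A Decision-Maker (DM) needs to know how to combine them and what the best combination costs.

Wald [1] introduced the sequential test for two hypotheses, and Armitage [2] extended it to several. Chernoff [3] allowed the DM to choose actions, and found the optimal cost of a fixed instance as the error probability vanishes. In that limit, only the cost of confirming the true hypothesis matters. The cost of finding it disappears, although it may dominate at the error level of interest.

Finite-sample bounds have since been obtained, e.g., in [4], [5]. Gan, Jia, and Li [6] gave an efficient policy for $H$ hypotheses that is within a factor $O(s^{-1}\log(H/\alpha)\log H)$ of optimal, where $\alpha$ is the error level and $s$ is the smallest non-zero divergence. Constant factors require some structure: even without noise, the worst-case cost cannot be efficiently approximated within $o(\log H)$ unless P = NP [7].

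Our starting point is the work of Vershinin, Cohen, and Gurewitz [8]. For a Scalar Exponential Family (SEF), they show that a cluster of hypotheses can be tested through its boundary members. They observe that balanced clusters then make elimination resemble binary search. Their optimality guarantee concerns the order of the Bayes risk of a fixed instance as the sample price vanishes, and they give a hardness argument for exact finite-regime optimization. This leaves open whether searching over clusters can compete with *the best policy for the given instance, at the given error level*.

Binary search itself is well understood when noise is described by a single level or margin [9]–[12], in some cases with sharp constants. It is also well understood for noiseless comparisons with unequal costs [13]. These results do not cover an arbitrary menu of noisy actions.

We answer the question affirmatively when all actions order the hypotheses in the same way, up to reversal. This is a restriction relative to [8], where each action may have its own order. On the other hand, we need no exponential family, no minimal separation, and no moment bound. Our contributions under this assumption are as follows:

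- We characterize the uniform-prior Bayes risk up to universal constants. We do the same for the uniform-prior and worst-case costs of keeping every error probability below $\alpha\le1/8$ (Theorem 1). To our knowledge, no instance-independent factor was previously known for this class.
- We give efficient algorithms attaining these bounds. They keep a posterior, so no hypothesis is discarded irrevocably and no union bound over iterations is paid.
- For binary-valued or low signal-to-noise actions, we reduce the uniform-prior search cost to
$$\frac1H\sum_{i<j}\frac1{(j-i)\,\sigma_{ij}},$$
where $\sigma_{ij}$ is the largest squared Hellinger distance per unit cost between hypotheses $i$ and $j$ (Corollary 1).

Several ingredients have precedents. Querying at posterior quantiles goes back to [14], [9], and alternating search with confirmation appears in [15], [4]. Divergences whose order depends on the error level are used for fixed-sample binary testing in [16]. Our converse tracks a weighted sum of inner products, as does the quantum ordered-search bound of [17]. The new steps are the instance-dependent prices, the proof that a noisy search can be charged to them, and the proof that every policy must pay them. The constants are large, and we have not optimized them.

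## II. System Model

### A. Notation

We write $x\asymp y$ when $x/y$ lies between two positive universal constants. Probability and expectation under hypothesis $h$ are $\mathbb P_h$ and $\mathbb E_h$. Without a subscript, they include averaging over the prior. For densities $f_j^a$ and $f_k^a$, let
$$\rho_a(j,k;t)=\int (f_j^a)^{1-t}(f_k^a)^t .$$
The squared Hellinger distance is $s_a(j,k)=1-\rho_a(j,k;\frac12)$, and the Bhattacharyya distance is $B_a(j,k)=-\ln\rho_a(j,k;\frac12)$. The function $\sqrt{s_a}$ satisfies the triangle inequality. Moreover, $s_a\le B_a$ always, and $B_a\le2s_a$ when $s_a\le\frac12$.

### B. Model

The true hypothesis $\theta$ belongs to $\mathcal H=\{0,\dots,H-1\}$, where $H\ge2$. Each use of an action $a$ from a finite set $\mathcal A$ costs $c_a\ge1$ and returns an independent sample with density $f_\theta^a$. All densities are known. Unit costs give the usual sample count. We assume:

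- **(A1)** (Shared support) For each $a$, the densities $f_h^a$ are positive on the same set.
- **(A2)** (Validity) For all $i\ne j$, some action has $s_a(i,j)>0$.
- **(A3)** (Common order) For each $a$, there is a statistic $T_a$ such that $f_j^a/f_i^a$ is a non-decreasing function of $T_a$ whenever $i<j$.

In particular, (A3) holds when each action induces an SEF whose natural parameter is monotone in $h$. The family and the direction of monotonicity may depend on the action.

A policy may be adaptive and randomized. It selects actions $A_1,\dots,A_N$, uses action $a$ a total of $N_a$ times, pays $C=\sum_ac_aN_a$, and declares $\hat\theta$. We only need to consider policies with finite expected cost under each hypothesis.

Let $e_h=\mathbb P_h(\hat\theta\ne h)$ and $p_e=\frac1H\sum_he_h$. A policy is *$\alpha$-correct* if $e_h\le\alpha$ for all $h$. For $\delta\in(0,1)$ and $\alpha\in(0,\frac18]$, we study
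$$R^*(\delta)=\inf\Big\{\frac\delta H\sum_h\mathbb E_hC+p_e\Big\},\tag{P1}$$
$$C^*_{\rm avg}(\alpha)=\inf_{\alpha\text{-correct}}\ \frac1H\sum_h\mathbb E_hC,\tag{P2}$$
$$C^*_{\max}(\alpha)=\inf_{\alpha\text{-correct}}\ \max_h\mathbb E_hC.\tag{P3}$$
With unit costs, (P1) is the Average Bayes Risk of [8].

## III. Preliminaries

This section collects two consequences of the common order and one inequality for dyadic intervals.

### A. Ordered Distributions

**Lemma 1.** *Let $i\le j\le k$ or $k\le j\le i$. For every action $a$:*

1. *$\int f_i^a\,(f_k^a/f_j^a)^t\le\rho_a(j,k;t)$ for all $t\in(0,1]$.*
2. *$B_a(i,k)\ge B_a(i,j)+B_a(j,k)$.*

*Proof.* The ratios $F=f_i^a/f_j^a$ and $G=f_k^a/f_j^a$ are monotone in $T_a$ in opposite directions. Chebyshev's association inequality gives $\mathbb E_j[FG^t]\le\mathbb E_jF\,\mathbb E_jG^t$ and $\mathbb E_j\sqrt{FG}\le\mathbb E_j\sqrt F\,\mathbb E_j\sqrt G$. ∎

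The case $t=1$ is the boundary-representative property proved for the SEF in [8]. Part 2 implies that $s_a(i,k)$ cannot decrease when the interval between $i$ and $k$ is enlarged.

### B. Estimation through Cluster Representatives

**Lemma 2.** *For every action $a$, integer $\nu\ge0$, and $\eta>0$, some estimator $\tilde\theta$ based on $\nu$ samples of $a$ satisfies*
$$\mathbb P_h\big(s_a(h,\tilde\theta)\ge4\eta\big)\le12e^{-\nu\eta}\qquad\text{for all }h.$$

The estimator maximizes the likelihood over cluster boundaries, in the spirit of Le Cam's estimation on nets [18]. It is used only in the analysis. The proof is in Appendix A.

### C. Dyadic Clusters

To treat (P3), we need non-uniform priors. Let $m=(m_0,\dots,m_{H-1})$ be positive integers with sum $M$, representing the prior $p_h=m_h/M$. Label the *slots* $0,\dots,M-1$ in non-decreasing order, giving $m_h$ slots the label $h$. Denote the label of slot $u$ by $\ell(u)$. Then $\theta=\ell(U)$ for a uniform slot $U$. For the uniform prior we take $m=\mathbf 1$, so that slots are hypotheses.

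A *node* is a set of slots $D=[u,v]\subseteq[0,M-1]$ with $u=i2^k$ and $v=(i+1)2^k$ for integers $i,k\ge0$. Its length is $|D|=v-u$. Nodes of length one are leaves, and every other node has two children that share its midpoint. The nodes thus form a forest.

The node $D$ is *mixed* if $\ell(u)\ne\ell(v)$. We write $s_a(D)=s_a(\ell(u),\ell(v))$, define $B_a(D)$ likewise, and let $3D=[u-|D|,v+|D|]$.

Let $\mu_D$ give mass $1/(2|D|)$ to each end of $D$ and $1/|D|$ to its other slots. It is the average of the corresponding measures of the leaves of $D$. We write $\mu_Dg$ for the mean of $g$ under $\mu_D$. The following is the classical dyadic Carleson embedding inequality (see, e.g., [19]).

**Lemma 3.** *Suppose that $\beta(D)\ge0$ and $\sum_{D\subseteq I}\beta(D)\le K|I|$ for every node $I$. Then every $g\ge0$ satisfies*
$$\sum_D\beta(D)(\mu_Dg)^2\le4K\sum_ug(u)^2.$$

*Proof.* For a leaf $L$, let $g^*(L)=\max_{D\supseteq L}\mu_Dg$. The maximal nodes with $(\mu_Dg)^2>x$ have total length equal to the number of leaves with $g^*(L)^2>x$. Apply the hypothesis to these nodes and integrate over $x$. This bounds the left side by $K\sum_Lg^*(L)^2$. By Doob's $L^2$ inequality in each tree, that is at most $4K\sum_L(\mu_Lg)^2\le4K\sum_ug(u)^2$. ∎

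## IV. Priced Search Framework

The algorithm alternates between searching for a plausible hypothesis and trying to confirm it. The search follows a table that is computed in advance.

### A. Pricing the Clusters

For a real $n\ge1$, we say that $(a,n)$ *resolves* $D$ if $n\,s_a(D)\ge1$. It then resolves every ancestor of $D$. One batch of samples may resolve many nodes, and the prices account for this sharing.

Set $\lambda(D)=0$ if $D$ is not mixed. For mixed nodes, proceed from the leaves upward and set
$$\lambda(D)=\min_{(a,n)\text{ resolving }D}\Big\{n\,c_a|D|-\sum_{\substack{D'\subsetneq D\\ (a,n)\text{ resolves }D'}}\lambda(D')\Big\}.\tag{1}$$
The minimum is attained at $n=1/s_a(D')$ for some $a$ and $D'\subseteq D$. The **search cost** is
$$V(m)=\frac1M\sum_D\lambda(D),\qquad V=V(\mathbf 1).$$

In (P1), it may be best to give up. For that problem only, we include in (1) a pseudo-action $\bot$ with $c_\bot=1/\delta$ and $s_\bot(D)=1$ for all nodes. We denote the resulting uniform-prior search cost by $V^\bot$.

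Next, we group the mixed nodes into *blocks*. Take a longest unassigned mixed node $D_b$, and let $(a_b,n_b)$ be its minimizer in (1). Block $b$ consists of all nodes $D\subseteq D_b$ resolved by $(a_b,n_b)$. Repeat until every mixed node is assigned.

**Lemma 4.** *The prices are non-negative, and for every node $I$ and pair $(a,n)$,*
$$\sum_{D\subseteq I:\ n s_a(D)\ge1}\lambda(D)\le n\,c_a|I|.\tag{2}$$
*The blocks partition the mixed nodes, and*
$$\sum_bn_bc_{a_b}|D_b|=\sum_D\lambda(D).\tag{3}$$

*Proof.* We use induction on $|I|$. Adding (2) over the children of $I$, if any, shows that $\lambda(I)\ge0$. If $(a,n)$ resolves $I$, then (2) follows from (1). Otherwise the sum is empty.

The set of assigned nodes is always closed under taking ancestors. Hence no descendant of $D_b$ was assigned before block $b$ was formed. Finally, (2) is an equality for $(D_b,a_b,n_b)$, which gives (3). ∎

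### B. The Confirmation Tests

For $\gamma\ge2$, let $g_a^\gamma(j,k)=1-\rho_a(j,k;1/\gamma)$. The **confirmation cost** of $j$ is
$$w_\gamma(j)=\sum_{k\in\{j-1,j+1\}\cap\mathcal H}\ \min_a\frac{c_a}{g_a^\gamma(j,k)}.\tag{4}$$
The function $t\mapsto1-\rho_a(j,k;t)$ is concave and vanishes at zero. Therefore
$$w_{r\gamma}(j)\le r\,w_\gamma(j)\qquad(r\ge1).\tag{5}$$
For (P1), let $\bar\gamma=2+\lceil\ln(1/\delta)\rceil$ and define the confirmation risk
$$z_j=\min\Big\{1,\ \min_{\gamma\in\{2,3,\dots,\bar\gamma\}}\big(\delta w_\gamma(j)+e^{-\gamma}\big)\Big\}.\tag{6}$$

We use two tests, each on fresh samples.

*The neighbor test of $j$ at level $\gamma$.* For each neighbor $k$, take $\lceil4/g_a^\gamma(j,k)\rceil$ samples of the minimizing action in (4). The test passes if each batch has a likelihood ratio of at least $e^\gamma$ for $j$ against the corresponding $k$.

*The $r$-th audit of $j$*, used only for (P2). Take $\lceil12rn_b\rceil$ samples of $a_b$ for every block with $\operatorname{dist}(j,D_b)\le4|D_b|$. The audit passes if, for every $h\ne j$, the joint likelihood ratio of $j$ against $h$ is at least $(1+|h-j|)^{2r}$.

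### C. The $\Psi$ Algorithm

Let $\pi$ be the posterior distribution of $U$ given all samples so far. A hypothesis is a *leader* if its posterior probability is at least $1/12$. A mixed node $D=[u,v]$ is a *pivot* if
$$\pi([0,u])\ge\tfrac13,\qquad\pi([v,M-1])\ge\tfrac13,\qquad\pi(3D)\ge\tfrac1{12}.$$

**Lemma 5.** *If there is no leader, then there is a pivot.*

The proof is in Appendix B. The Priced Search over Intervals (PSI, or $\Psi$) algorithm is as follows.

> **Algorithm 1: The $\Psi$ Algorithm**
>
> Compute the prices and blocks. Then repeat the following, updating $\pi$ after every sample.
>
> 1. If there is a leader, run a confirmation round for the most probable hypothesis $j$. If it passes, stop and declare $j$.
> 2. If there is no leader, find a pivot and select the block $b$ that contains it. If $a_b=\bot$, stop and guess. Otherwise, take one sample of $a_b$.

The confirmation round depends on the objective.

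- For (P1), it is the neighbor test at the level attaining (6). If $z_j=1$, it instead passes without sampling.
- For (P2), the $r$-th round for $j$ consists of the neighbor test at level $2\ln(1/\alpha)$ and the $r$-th audit. Both must pass.

### D. The Worst-Case Variant

The procedure $\mathrm{Propose}(m)$ runs $\Psi$ with prior $m$ until a leader appears, and returns that leader. If the next sample would bring its cost above $7200\,V(m)$, it returns hypothesis $0$ instead.

We choose the prior by multiplicative weights [20]. Let $K=\lceil96\ln H\rceil$. For (P3), the DM makes independent attempts $r=1,2,\dots$ of the following form.

1. Set $m_h^1=2^K$ for all $h$.
2. For $i=1,\dots,K$, simulate $\mathrm{Propose}(m^i)$ once under each hypothesis. Obtain $m^{i+1}$ by halving the entries of the hypotheses that were returned correctly. This step uses no real samples.
3. Draw $i$ uniformly from $\{1,\dots,K\}$, and run $\mathrm{Propose}(m^i)$ on real samples.
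4. Apply the neighbor test at level $(r+1)\ln(1/\alpha)$ to the output. If it passes, stop and declare that output.

## V. Performance Analysis

We first bound the error probability and the cost of the algorithms. We then prove matching bounds for arbitrary policies and discuss complexity.

### A. Bounding the Error Probability

**Lemma 6.** *Each of the two tests of $j$ passes with probability at least $0.9$ under $j$. Moreover:*

1. *The neighbor test costs at most $5w_\gamma(j)$. Under any $h\ne j$, it passes with probability at most $e^{-\gamma}$.*
2. *The cost of the $r$-th audit, averaged uniformly over $j$, is at most $130\,rV$. Under $h\ne j$, it passes with probability at most $(1+|h-j|)^{-2r}$.*

The proof is in Appendix C.

**Proposition 1.** *The algorithms for (P2) and (P3) are $\alpha$-correct.*

*Proof.* For (P2), a union bound over wrong candidates and their rounds gives
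$$e_h\le\alpha^2\sum_{j\ne h}\sum_{r\ge1}(1+|h-j|)^{-2r}\le2\alpha^2\sum_{d\ge1}\frac1{d(d+2)}=\frac32\alpha^2\le\alpha.$$
For (P3), $e_h\le\sum_{r\ge1}\alpha^{r+1}\le\alpha$. ∎

### B. Bounding the Expected Cost

The next lemma charges the entire noisy search to the prices, including recovery from wrong turns.

**Lemma 7.** *Block $b$ is ever selected with probability at most $48|D_b|/M$. If $a_b\ne\bot$, it is selected at most $3600\,n_b|D_b|/M$ times in expectation.*

*Proof.* Let $\tau_i$ be the time of the $i$-th selection of $b$. At $\tau_1$, the pivot $D$ lies in $D_b$, so $\pi(3D_b)\ge\pi(3D)\ge1/12$. Hence
$$\mathbb P(\tau_1<\infty)\le12\,\mathbb P(U\in3D_b)\le48|D_b|/M.$$

Now let $a_b\ne\bot$. We may assume that the search samples for $b$ are read from a dedicated sequence that, given $U$, is i.i.d. and independent of all other samples. Let $\tilde\theta_\nu$ be the estimator of Lemma 2, computed from its first $\nu$ entries with $\eta=1/(16n_b)$. Define the failure event
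$$F_\nu=\big\{s_{a_b}(\theta,\tilde\theta_\nu)\ge1/(4n_b)\big\}.$$
The dedicated sequence is unread before $\tau_1$, so
$$\mathbb P(\tau_1<\infty,\ F_\nu)\le12e^{-\nu/(16n_b)}\,\mathbb P(\tau_1<\infty).$$

At time $\tau_{\nu+1}$, the value $\tilde\theta_\nu$ is known, and the pivot $[u,v]$ is resolved by $(a_b,n_b)$. Thus $\sqrt{s_{a_b}(i,j)}\ge n_b^{-1/2}$ for all $i\le\ell(u)$ and $j\ge\ell(v)$. By the triangle inequality, the estimate fails for all such $i$ or for all such $j$. Each side has posterior probability at least $1/3$. Therefore
$$\mathbb P(\tau_{\nu+1}<\infty)\le3\,\mathbb P(\tau_{\nu+1}<\infty,\ F_\nu)\le36e^{-\nu/(16n_b)}\,\mathbb P(\tau_1<\infty).$$
The claim follows by summing over $\nu$, since
$$\sum_{\nu\ge0}\min\{1,36e^{-\nu/(16n_b)}\}\le1+16n_b(1+\ln36)\le75n_b.\qquad∎$$

**Proposition 2.** *Let $\gamma_0=\ln(1/\alpha)$.*

1. *For (P1), $\Psi$ has risk at most $3600\,\delta V^\bot+\frac{120}H\sum_jz_j$.*
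2. *For (P2), $\Psi$ has average cost at most $9840\,V+\frac{240}H\sum_jw_{\gamma_0}(j)$.*
3. *For (P3), the variant has expected cost $O\big(\sup_mV(m)+\max_jw_{\gamma_0}(j)\big)$ under every hypothesis, with a universal constant.*

The search terms follow from Lemma 7 and (3). The remaining terms use the fact that only $O(1)$ confirmation rounds occur on average. Details are in Appendix D.

### C. Bounding the Cost of Every Policy

We begin with confirmation.

**Lemma 8.** *Let $\gamma\ge2$ and $k\ne j$. If a policy has $e_j\le1/8$ and $\mathbb P_k(\hat\theta=j)\le e^{-\gamma}$, then*
$$\sum_a\mathbb E_j[N_a]\,g_a^\gamma(j,k)\ge\frac1{25}.$$
*If the assumption holds for every neighbor $k$ of $j$, then $w_\gamma(j)\le50\,\mathbb E_jC$.*

The proof is in Appendix E.

For the search cost, (2) limits what one action achieves on the nodes that it resolves. A policy might, however, combine weak evidence from many actions, none of which resolves the node by itself. The next lemma controls this weak evidence at the expense of half the total price.

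**Lemma 9.** *There are weights $0\le\lambda'\le\lambda$ with $\sum_D\lambda'(D)\ge\frac12\sum_D\lambda(D)$ such that, for every $a\in\mathcal A$ and every node $I$,*
$$\sum_{D\subseteq I}\lambda'(D)\,s_a(D)\le14\,c_a|I|.\tag{7}$$

*Proof.* A node $D\subseteq J$ has depth $k$ in $J$ if $|D|=2^{-k}|J|$. Call $J$ *kept* if
$$\sum_{k\ge1}\Big(\frac34\Big)^k\sum_{D\text{ of depth }k\text{ in }J}\lambda(D)\le6\lambda(J).\tag{8}$$
Let $\lambda'=\lambda$ on kept nodes and $\lambda'=0$ elsewhere. Each node has at most one ancestor of each length, and $\sum_{k\ge1}(3/4)^k=3$. Summing the reverse of (8) over the discarded nodes shows that they carry at most half the total price.

Fix $a$ and $I$. By (2) with $n=2$, nodes with $s_a(D)\ge1/2$ contribute at most $2c_a|I|$ to (7). Applying (2) to $D$ with $n=1/s_a(D)$ also gives
$$\lambda(D)s_a(D)\le c_a|D|.\tag{9}$$

Every remaining non-zero term of (7) lies below a maximal kept node $J\subseteq I$ with $0<s_a(J)<1/2$. These nodes have total length at most $|I|$. For each such $J$ and each $k\ge0$, Lemma 1 gives
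$$\sum_{D\text{ of depth }k\text{ in }J}s_a(D)\le2s_a(J),\tag{10}$$
because the sum is at most $B_a(J)$.

Hence at most $2(4/3)^k$ nodes of depth $k$ satisfy $s_a(D)\ge(3/4)^ks_a(J)$. By (9), these nodes contribute at most
$$\sum_{k\ge0}2(4/3)^k2^{-k}c_a|J|=6c_a|J|.$$
By (8) and (9), the other descendants of $J$ contribute at most $6\lambda(J)s_a(J)\le6c_a|J|$. Summing over $J$ proves (7). ∎

**Proposition 3.** *Every $\frac18$-correct policy satisfies*
$$V(m)\le11200\sum_hp_h\mathbb E_hC\qquad\text{for every }m.$$
*Under the uniform prior, every policy satisfies $\delta V^\bot\le11200\,(\delta\,\mathbb EC+p_e)$.*

The idea is that a reliable policy must reduce the Hellinger affinities between the hypotheses in each mixed node. By Lemmas 3 and 9, one sample of $a$ reduces their price-weighted sum, normalized by $M$, by only $O(c_a)$. The full proof is in Appendix F.

### D. Optimality in the Finite Regime

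**Theorem 1** (Optimal Risk and Cost). *Assume (A1)–(A3). For all $H\ge2$, $\delta\in(0,1)$, and $\alpha\in(0,\frac18]$,*
$$R^*(\delta)\asymp\delta V^\bot+\frac1H\sum_jz_j,$$
$$C^*_{\rm avg}(\alpha)\asymp V+\frac1H\sum_jw_{\ln(1/\alpha)}(j),$$
$$C^*_{\max}(\alpha)\asymp\sup_mV(m)+\max_jw_{\ln(1/\alpha)}(j).$$
*In each case, the corresponding algorithm of Section IV is within a universal constant factor of optimal.*

*Proof.* The upper bounds are Propositions 1 and 2. Proposition 3 gives the lower bounds for the search terms. Lemma 8 gives $w_{\ln(1/\alpha)}(j)\le50\,\mathbb E_jC$ for every $\alpha$-correct policy, which completes the last two claims.

It remains to bound $z_j$ for an arbitrary policy. Let $\beta_j$ be the largest value of $\mathbb P_k(\hat\theta=j)$ over the neighbors $k$ of $j$. If $e_j$ or $\beta_j$ exceeds $1/8$, then $z_j\le8(e_j+\beta_j)$.

Otherwise, take $\gamma=\min\{\bar\gamma,\lfloor\ln(1/\beta_j)\rfloor\}\ge2$. Lemma 8 gives $w_\gamma(j)\le50\,\mathbb E_jC$. Since $w_\gamma(j)\ge1$, we also have $e^{-\gamma}\le3\beta_j+\delta w_\gamma(j)$. In both cases,
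$$z_j\le100\,\delta\,\mathbb E_jC+8(e_j+\beta_j).$$
As $\sum_j\beta_j\le\sum_ke_k$, averaging yields $\frac1H\sum_jz_j\le100(\delta\,\mathbb EC+p_e)$. ∎

When no sample can resolve many levels at once, the recursion (1) can be removed from the formula.

**Corollary 1** (Closed Form). *Assume (A1)–(A3), and suppose that each action is binary-valued or has $s_a(0,H-1)\le1/2$. Let $\sigma_{ij}=\max_as_a(i,j)/c_a$. Then, for $\alpha\le1/8$,*
$$C^*_{\rm avg}(\alpha)\asymp\frac1H\sum_{i<j}\frac1{(j-i)\,\sigma_{ij}}+\frac1H\sum_jw_{\ln(1/\alpha)}(j).$$

The proof is in Appendix G.

### E. Space and Runtime Complexity

We count real arithmetic operations and evaluations of $f_h^a$ and $\rho_a$. For an SEF, $\rho_a$ is explicit in terms of the log-partition function.

Under the uniform prior there are fewer than $2H$ nodes. For each action and node, keep the descendants sorted by $s_a$, merging the lists of the two children. One pass through the merged list evaluates (1). The prices and blocks therefore take $O(|\mathcal A|H\log H)$ time and $O(|\mathcal A|H)$ space.

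Choosing the neighbor tests takes $O(|\mathcal A|H\bar\gamma)$ time for (P1) and $O(|\mathcal A|H)$ time for (P2). During the test, $\Psi$ uses $O(H)$ space and $O(H)$ time per sample.

For (P3), we also assume that the known distributions can be simulated. Here $M\le H2^K$, so each table has $O(H\log H)$ mixed nodes. Each simulated run has $O(C^*_{\max})$ samples by Proposition 3. The expected runtime is thus polynomial in $H$, $|\mathcal A|$, and $C^*_{\max}(\alpha)$.

## VI. Examples

All three examples have unit costs.

*Noise that grows near the threshold.* Fix $\kappa\in[0,1]$. For $a\in\{\frac12,\frac32,\dots,H-\frac32\}$, let the sample be Bernoulli with mean
$$\tfrac12+\tfrac14\operatorname{sgn}(\theta-a)\big(|\theta-a|/H\big)^\kappa.$$
Then $\sigma_{ij}\asymp((j-i)/H)^{2\kappa}$ and $w_\gamma(j)\asymp\gamma H^{2\kappa}$. Corollary 1 gives, uniformly in $\kappa$,
$$C^*_{\rm avg}(\alpha)\asymp H^{2\kappa}\big(\min\{\ln H,1/\kappa\}+\ln(1/\alpha)\big).$$
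At $\kappa=0$ this is the classical cost of noisy binary search.

*A high-resolution action.* Let the only action return a sample from $\mathcal N(\theta,1)$. Taking $n=9$ resolves every node, so $V\le9$ by (2). The pair sum in Corollary 1 is instead of order $\ln H$. Thus the closed form fails in general, and the sharing in (1) is needed.

*Selection by total variation.* Let $H=2$ and $\alpha=1/8$. Suppose that action 1 is Bernoulli with means $\frac12\mp\epsilon$, and action 2 is Bernoulli with means $\epsilon$ and $2\epsilon$. The total-variation rules of [8] choose action 1, which requires order $\epsilon^{-2}$ samples. The optimum has order $\epsilon^{-1}$. Those rules can therefore lose an unbounded factor even under (A3).

## VII. Conclusions

Under a common likelihood-ratio order, the optimal cost of active SHT is determined up to universal constants by two quantities. One is the total price of the dyadic clusters, and the other is the cost of confirming a hypothesis against its neighbors. Searching over clusters therefore competes with every adaptive policy in the finite regime.

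Three questions remain open: (i) whether a constant factor is achievable when the actions use a bounded number of different orders, (ii) how to characterize the Bayes risk for arbitrary priors and losses, and (iii) how small the constant can be made.

## Appendix: Miscellaneous Proofs

### A. Proof of Lemma 2

Scan $\mathcal H$ from left to right, forming maximal contiguous clusters whose two ends satisfy $s_a<\eta$. The first members of consecutive clusters then satisfy $B_a\ge s_a\ge\eta$. The representatives are the ends of all clusters, and $\tilde\theta$ is a representative of maximal likelihood.

Let $v$ be the right end of the cluster of $h$. Consider a representative $j>h$ with $s_a(h,j)\ge4\eta$. It lies in the $t$-th cluster to the right, for some $t\ge1$. The triangle inequality gives $B_a(v,j)\ge\eta$, and part 2 of Lemma 1 gives $B_a(v,j)\ge(t-1)\eta$.

If $\tilde\theta=j$, then the likelihood ratio of $j$ against $v$ is at least one. Apply Markov's inequality to its square root and use part 1 of Lemma 1. With $q=e^{-\nu\eta}$,
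$$\mathbb P_h(\tilde\theta=j)\le e^{-\nu B_a(v,j)}\le q^{\max\{1,t-1\}}.$$
Each cluster has at most two representatives, and the left side is symmetric. For $q\le1/2$, the total is at most $4(q+q/(1-q))\le12q$. For $q>1/2$, the claim is trivial. ∎

### B. Proof of Lemma 5

Let $q_1$ be the first slot with $\pi([0,q_1])\ge1/3$, and let $q_2$ be the last slot with $\pi([q_2,M-1])\ge1/3$. Then $\pi([q_1,q_2])>1/3$. Every node inside $[q_1,q_2]$ satisfies the first two pivot conditions.

Let $y\in[q_1,q_2]$ be divisible by the highest power of two, taking $y=0$ if $q_1=0$. One of $[q_1,y]$ and $[y,q_2]$ has mass above $1/6$. The binary expansion of its length tiles it by nodes whose lengths strictly decrease away from $y$.

There is no leader, so some tile is mixed. Let $D$ be the mixed tile nearest to $y$. The slots from $y$ to the near end of $D$ share one label, so they have mass below $1/12$. The tiles beyond $D$ have total length below $|D|$, so they lie in $3D$. Hence $\pi(3D)>1/6-1/12=1/12$. ∎

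### C. Proof of Lemma 6

*1) The neighbor test.* Fix a neighbor $k$, and write $g=g_a^\gamma(j,k)$ and $\nu=\lceil4/g\rceil$. The cost bound follows from $\nu\le5/g$. Let $\Lambda$ be the likelihood ratio of the batch for $j$ against $k$. Then
$$\mathbb P_j(\Lambda<e^\gamma)\le e\,\mathbb E_j\Lambda^{-1/\gamma}=e(1-g)^\nu\le e^{-3}.$$
There are at most two neighbors, and $2e^{-3}<0.1$.

If $h\ne j$, take the neighbor $k$ on the side of $h$. Lemma 1 with $t=1$ gives $\mathbb E_h\Lambda\le1$. Hence $\mathbb P_h(\Lambda\ge e^\gamma)\le e^{-\gamma}$.

*2) The audit.* Block $b$ is used for at most $10|D_b|$ values of $j$, each time with at most $13rn_b$ samples. The cost bound follows from (3). The bound under $h\ne j$ is Markov's inequality for the likelihood ratio.

It remains to bound the failure probability under $j$. Take $h=j+d$ with $d\ge1$; the other side is symmetric. For $0\le i<\lfloor\log_2(1+d)\rfloor$, the segment $[j+2^i-1,\ j+2^{i+1}-1]$ lies in $[j,h]$. It contains a node $D^{(i)}$ of length at least $2^{i-1}$.

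Since $\operatorname{dist}(j,D^{(i)})\le4|D^{(i)}|$, the block $b$ containing $D^{(i)}$ is sampled in the audit. It satisfies $n_bB_{a_b}(D^{(i)})\ge1$. The nodes $D^{(i)}$ overlap at most at their ends. By Lemma 1, the Bhattacharyya distance between $j$ and $h$ over the whole audit is therefore at least
$$12r\lfloor\log_2(1+d)\rfloor\ge6r\ln(1+d).$$
Apply Markov's inequality to the square root of the likelihood ratio of $h$ against $j$. The comparison with $h$ fails with probability at most $(1+d)^{r-6r}$. The sum over $h$ is at most $2\sum_{d\ge1}(1+d)^{-5}<0.1$. ∎

### D. Proof of Proposition 2

Let $Q_j$ be the number of confirmation rounds that $\Psi$ runs for $j$. Each starts when $j$ has posterior probability at least $1/12$. Under $j$, each passes with probability at least $1/2$. Thus
$$\mathbb P(Q_j\ge r)\le12\,\mathbb P(\theta=j,\ Q_j\ge r)\le12p_j2^{1-r},\qquad\mathbb EQ_j\le24p_j.\tag{11}$$

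*1) Problem (P1).* By Lemma 7, a block with a real action adds at most $3600\,\delta n_bc_{a_b}|D_b|/H$ to the risk. A block with $a_b=\bot$ adds at most $48|D_b|/H$ through guessing, which obeys the same bound because $\delta c_\bot=1$. By (3), these terms total at most $3600\,\delta V^\bot$.

Given the past, a round for $j$ adds at most $5z_j$ through its cost and its probability of a wrong acceptance. Now apply (11).

*2) Problem (P2).* The search costs at most $3600V$ on average. By (5) and (11), the neighbor tests cost at most $\frac{240}H\sum_jw_{\gamma_0}(j)$. The audits cost at most $\sum_{r\ge1}12\cdot2^{1-r}\cdot130\,rV=6240V$.

*3) Problem (P3).* Under prior $m$, the cost before the first leader has mean at most $3600V(m)$. A leader therefore appears within budget with probability at least $1/2$. Given the history, it is correct with probability at least $1/12$. Hence $\mathrm{Propose}(m)$ succeeds with probability at least $1/24$ under that prior.

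Consequently, each update in Step 2 multiplies the total weight by at most $1-1/48$ in conditional expectation. Let $S_h$ count the simulated successes of $h$. By Jensen's inequality,
$$2^{-\mathbb ES_h}\le\mathbb E\,2^{-S_h}\le He^{-K/48}\le e^{-K/96}.$$
Thus $\mathbb ES_h\ge K/96$.

Given $m^i$, the real run under $h$ has the same law as the simulated one. So Step 3 returns $h$ with probability $\mathbb ES_h/K\ge1/96$. Every attempt therefore stops with probability at least $0.9/96$. By (5), attempt $r$ costs at most
$$7200\sup_mV(m)+5(r+1)\max_jw_{\gamma_0}(j).$$
Summing against the geometric tail proves the claim. ∎

### E. Proof of Lemma 8

Let $Z_t$ be the likelihood ratio of $k$ against $j$ after $t$ samples, raised to the power $1/\gamma$. Let $\tau$ be the minimum of $N$ and the first time at which $Z_t>3$. For every finite $T$,
$$1-\mathbb E_jZ_{\tau\wedge T}=\mathbb E_j\sum_{t\le\tau\wedge T}Z_{t-1}\,g_{A_t}^\gamma(j,k)\le3\sum_a\mathbb E_j[N_a]\,g_a^\gamma(j,k).$$
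Under $\mathbb P_j$, the process $Z^\gamma$ is a martingale of mean one. Since $\gamma\ge2$, the stopped process $Z$ has second moment at most one. We may therefore let $T\to\infty$. Ville's maximal inequality also gives $\mathbb P_j(\tau<N)\le1/9$.

Let $F=\{\tau=N,\ \hat\theta=j\}$. Hölder's inequality and a change of measure give
$$\mathbb E_j[Z_\tau\mathbf 1_F]\le\mathbb P_k(\hat\theta=j)^{1/\gamma}\le1/e.$$
The Cauchy–Schwarz inequality gives
$$\mathbb E_j[Z_\tau\mathbf 1_{F^c}]\le\sqrt{1/8+1/9}<0.49.$$
Hence $1-\mathbb E_jZ_\tau>3/25$, proving the first claim. It follows that $\min_ac_a/g_a^\gamma(j,k)\le25\,\mathbb E_jC$, which gives the second. ∎

### F. Proof of Proposition 3

Call $h$ *good* if $e_h\le1/8$, and call a slot good if its label is good. Call a node $D$ *reliable* if its good slots have $\mu_D$-mass above $1/2$ and carry at least two labels.

Let $\Lambda_h(t)$ be the likelihood ratio of $h$ against hypothesis $0$ after $t$ samples. Define
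$$Y_a(i,j)=\mathbb E_0\sum_{t=1}^N\mathbf 1\{A_t=a\}\sqrt{\Lambda_i(t-1)\Lambda_j(t-1)}.$$
A change of measure shows that $Y_a(i,i)=\mathbb E_iN_a$.

*1) Every reliable node requires progress.* Let $i$ and $j$ be good labels in a reliable node $D$. We claim that
$$\sum_aY_a(i,j)\,s_a(D)\ge\frac1{25}.\tag{12}$$
If $i=j$, apply Lemma 8 with $\gamma=2$ and another good label $k$ in $D$. This is permitted since $1/8<e^{-2}$, and it suffices since $g_a^2(i,k)=s_a(i,k)\le s_a(D)$.

Now let $i\ne j$. Under $\mathbb P_0$, a sample of $a$ multiplies $\sqrt{\Lambda_i\Lambda_j}$ by $1-s_a(i,j)$ in conditional expectation. Telescoping gives, for every $T$,
$$\sum_aY_a(i,j)\,s_a(i,j)\ge1-\mathbb E_0\sqrt{\Lambda_i(N\wedge T)\Lambda_j(N\wedge T)}.$$
Split the last expectation over $F_T=\{N\le T,\ \hat\theta=i\}$ and its complement. By Cauchy–Schwarz, it is at most $\sqrt{\mathbb P_j(F_T)}+\sqrt{\mathbb P_i(F_T^c)}$. As $T\to\infty$, this bound tends to at most $2/\sqrt8<0.71$. Since $s_a(i,j)\le s_a(D)$, (12) follows.

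*2) Total progress is bounded by cost.* With $\lambda'$ from Lemma 9, let
$$\Sigma=\sum_D\lambda'(D)\sum_{u,v}\mu_D(u)\mu_D(v)\sum_aY_a(\ell(u),\ell(v))\,s_a(D).$$
In a reliable node, pairs of good slots have mass at least $1/4$. Hence (12) gives
$$\Sigma\ge\frac1{100}\sum_{D\text{ reliable}}\lambda'(D).$$

On the other hand, put $g_t(u)=\sqrt{\Lambda_{\ell(u)}(t-1)}$. Apply Lemma 3 to the weights $\lambda'(D)s_{A_t}(D)$, using (7):
$$\Sigma=\mathbb E_0\sum_{t=1}^N\sum_D\lambda'(D)s_{A_t}(D)(\mu_Dg_t)^2\le56\,\mathbb E_0\sum_{t=1}^Nc_{A_t}\sum_u\Lambda_{\ell(u)}(t-1)=56M\,\mathbb EC.$$
Therefore
$$\sum_{D\text{ reliable}}\lambda'(D)\le5600\,M\,\mathbb EC.\tag{13}$$
For a $\frac18$-correct policy, every mixed node is reliable. The left side of (13) is then at least $MV(m)/2$, which proves the first claim.

*3) Unreliable nodes are paid for by errors.* Now take $m=\mathbf 1$, with the prices that include $\bot$. No slot has $\mu_D$-mass above $1/2$. Thus, in an unreliable node, the slots that are not good have mass at least $1/2$.

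There are at most $8Hp_e$ such slots. The maximal unreliable nodes $I$ overlap at most at their ends, so $\sum_I|I|\mu_I(u)\le1$ for each slot $u$. Their total length is therefore at most $16Hp_e$. Applying (2) to them with $(a,n)=(\bot,1)$ gives
$$\sum_{D\text{ unreliable}}\lambda(D)\le16Hp_e/\delta.$$
Together with (13), this yields $HV^\bot/2\le5600H\,\mathbb EC+16Hp_e/\delta$, which proves the second claim. ∎

### G. Proof of Corollary 1

Under the stated assumption, (10) holds for every node $J$ and every action. For actions with $s_a(0,H-1)\le1/2$, this was already shown. For a binary-valued action, write the means as $\sin^2\phi_h$, with $\phi_h\in(0,\pi/2)$ monotone in $h$. Then $s_a(i,j)=1-\cos(\phi_i-\phi_j)$. The function $1-\cos$ is convex on $[0,\pi/2]$ and vanishes at zero, so it is superadditive there.

For $D=[u,v]$, set $\lambda_0(D)=|D|/\sigma_{uv}$. By (9), $\lambda\le\lambda_0$, and $\lambda_0$ itself satisfies (9). Repeat the proof of Lemma 9 for $\lambda_0$, now letting $J$ range over the maximal kept nodes in $I$ with $s_a(J)>0$. This uses only (9) and (10). It gives weights $\lambda_0'$ that retain half the total and satisfy
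$$\sum_{D\subseteq I}\lambda_0'(D)s_a(D)\le12c_a|I|.$$
The $\lambda_0'$-weight of block $b$ is thus at most $12n_bc_{a_b}|D_b|$. By (3),
$$HV\le\sum_D\lambda_0(D)\le24HV.$$

It remains to compare this sum with $S=\sum_{i<j}1/((j-i)\sigma_{ij})$. Assign each pair $i<j$ to a longest node $D\subseteq[i,j]$. Then $j-i<4|D|$, so $D$ receives at most $9|D|^2$ pairs. Each contributes at most $\lambda_0(D)/|D|^2$. Hence $S\le9\sum_D\lambda_0(D)$.

Conversely, each node $D$ contains at least $|D|^2/8$ pairs with $j-i>|D|/2$. Each contributes at least $\lambda_0(D)/|D|^2$, and no pair is counted for two nodes. Hence $S\ge\frac18\sum_D\lambda_0(D)$. We conclude that $V\asymp S/H$, and Theorem 1 completes the proof. ∎
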